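\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\W}{\mathbf W}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}

\title{A Three-Halves Law for Benchmark Contamination\\ in Item Response Leaderboards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Item Response Theory (IRT) is recommended for ranking large language models (LLMs) partly in the hope that learned item weights will discount contaminated items. We determine, up to logarithmic factors, how many models contamination can misrank under the joint maximum likelihood fit of the two-parameter logistic model. The clean data are a complete $N\times J$ matrix drawn from that model with bounded parameters, and at most a small fraction $\varepsilon$ of each LLM's answers is altered. Average accuracy then orders every well-separated pair correctly. For the IRT fit, the worst-case number of grossly misranked models is $\varepsilon Q(\sqrt\varepsilon)$, where $Q(w)$ is the largest number of abilities in an interval of length $w$. This holds when $J$ is at most polynomial in $N$ and both $\varepsilon J$ and $\varepsilon Q(\sqrt\varepsilon)$ exceed polylogarithmic thresholds. For evenly spread abilities the number is $N\varepsilon^{3/2}$. It is attained by a leak that only turns wrong answers into right ones and never touches the models it demotes. At least half of the leaked items receive weights far above the median. For fixed $\varepsilon$, the same leak defeats marginal maximum likelihood and Bayesian inference with fixed independent priors of positive density. Capping the item weights removes the amplification.
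\end{abstract}

\section{Introduction}\label{sec-intro}
LLM leaderboards increasingly replace average accuracy by an ability estimated from an IRT model \cite{rodriguez,polo,qu}. The appeal is that benchmark items differ in quality, and that the fitted discriminations weight them accordingly. Qu, Heng, Zeng and Liu \cite{qu} make this approach fast for thousands of models and items. They minimize the joint loss of the two-parameter logistic (2PL) model, requiring only that discriminations be nonnegative. One of their stated motivations is that items affected by \textbf{training data contamination} should count for less.

Whether the fit achieves this is a question of \textbf{robustness}, and consistency theorems for correctly specified data \cite{haberman,clz,huanggu,cuixu} do not answer it. Average accuracy sets a clear standard. If a fraction $\varepsilon$ of each model's answers is altered, no score moves by more than $\varepsilon$. In an IRT fit, however, the weights are learned from the altered matrix. The position of an uncontaminated model therefore depends on what all the other models have memorized.

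We measure this dependence in the worst case. The clean data follow a 2PL model with bounded parameters, $\varepsilon$ is below a small constant, and $\log N\lesssim J\le N^{O(1)}$. Our contributions are as follows:
\begin{itemize}
\item \textbf{A leak that demotes clean models}: If each leaked item is memorized by all models above a suitable ability threshold, then models that memorized nothing fall to the bottom of the leaderboard, however strong they are. At least half of the leaked items are upweighted by a factor of order $\varepsilon^{-1/2}$ or more (Theorem~\ref{thm:attack}).
\item \textbf{A sharp law}: No contamination does much more damage (Theorem~\ref{thm:upper}). Above polylogarithmic size thresholds, the worst-case number of grossly misranked models is $\varepsilon Q(\sqrt\varepsilon)$ up to a factor $\log^3(1/\varepsilon)$, for every configuration of abilities (Theorem~\ref{thm:law}).
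\item \textbf{The breakdown point}: For evenly spread abilities and $J\gg\log^3N$, the number of leaked items needed to grossly misrank one model is $1+JN^{-2/3}$ up to logarithms (Corollary~\ref{cor:break}). Average accuracy requires a constant fraction of the benchmark.
\item \textbf{Remedies}: For fixed $\varepsilon$, neither marginalizing the abilities nor adding fixed priors of positive density prevents the failure (Theorem~\ref{thm:prior}). A hard cap on the weights leaves only a bounded number of grossly misranked models (Proposition~\ref{prop:cap}).
\end{itemize}
The exponent has a short explanation. Moving one model a distance $w$ costs about $Jw^2$ in log-likelihood on the clean items. Hence $k=\varepsilon J$ leaked items can pay for rearranging the models in a window of width $\sqrt\varepsilon$. The best rearrangement gains about $kQ(\sqrt\varepsilon)$, but it requires geometrically growing discriminations. These force every model that did not see the leak into the window, at a cost of about $J$ each. The fit accepts this trade for up to about $kQ(\sqrt\varepsilon)/J$ models.

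\section{Preliminary}
There are $N$ models and $J$ items, and $y_{ij}\in\{0,1\}$ records whether model $i$ answers item $j$ correctly. A parameter is a triple $\W=(\bth,\mathbf a,\mathbf b)$ with $\mathbf a\ge\mathbf 0$. It gives scores $x_{ij}=a_j\theta_i+b_j$ and success probabilities $\Phi(x_{ij})$, where $\Phi(x)=1/(1+e^{-x})$. The temperature of \cite{qu} is absorbed into the item parameters. With $\psi(z)=\log(1+e^{-z})$, the loss is
\begin{equation}\label{eq:loss}
\ell(\W)=\sum_{i,j}\psi\big((2y_{ij}-1)x_{ij}\big).
\end{equation}
Its infimum need not be attained. We therefore call $\hat\W$ an \emph{$r$-minimizer} if $\ell(\hat\W)\le\inf\ell+r$, and prove statements about all $r$-minimizers.

The clean matrix $\Y^0$ has independent entries with success probabilities $\Phi(x^*_{ij})$, for a true parameter $\W^*$. The loss \eqref{eq:loss} is computed from an altered matrix $\Y$.

\begin{definition}[Contamination and leak]
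$\Y$ is an \emph{$\varepsilon$-contamination} if it differs from $\Y^0$ in at most $\varepsilon J$ entries of each row. It is a \emph{leak} if moreover $\Y\ge\Y^0$ entrywise.
\end{definition}

As in \cite{qu}, only the ordering of the abilities matters. We count errors in a way that ignores near ties.

\begin{definition}[Misranking number]
For $\hat\bth\in\mathbb R^N$ and $\Delta>0$, let $M_\Delta(\hat\bth)$ be the smallest number of models whose deletion ensures that $\theta_i^*>\theta_{i'}^*+\Delta$ implies $\hat\theta_i>\hat\theta_{i'}$ for all remaining $i,i'$.
\end{definition}

The crowding of the leaderboard is described by
\[
Q(w)=\max_{x\in\mathbb R}\#\{i:\ x\le\theta_i^*\le x+w\}.
\]
Fix $K\ge2$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. The first two assumptions below are in force throughout. The third is used only where stated.
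\begin{itemize}
\item[(H1)] \textbf{Bounded truth.} $|\theta_i^*|\le K$, $|b_j^*|\le K$ and $1/K\le a_j^*\le K$. The abilities are standardized: $\sum_i\theta_i^*=0$ and $\sum_i(\theta_i^*)^2=N$.
\item[(H2)] \textbf{Size.} $N\ge C_0$, $C_0\log N\le J\le N^K$ and $\varepsilon\le1/C_0$, where $C_0=C_0(K)$ is sufficiently large and is chosen after all other constants.
\item[(H3)] \textbf{Even spread.} Every subinterval of $[\min_i\theta_i^*,\max_i\theta_i^*]$ of length $t\ge N^{-1/2}$ contains between $Nt/K$ and $KNt$ abilities.
\end{itemize}
For large $K$, (H3) holds with probability tending to one for a standardized sample from a density on a compact interval that is bounded above and away from zero.

\section{Methodology}

\subsection{Threshold patterns}
Larger language models tend to memorize more of their training data \cite{carlini}. Our construction is a stylized version of this effect, in which each leaked item has its own ability threshold for memorization. Let $\beta=\beta(K)\in(0,1)$ be the small constant fixed in Appendix~\ref{app:attack}.

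\begin{definition}[Threshold pattern]\label{def:pattern}
Fix, independently of $\Y^0$, a set $H$ of $k=\varepsilon J$ items, a set $V$ of \emph{target} models, a location $\tau\in[-K,K]$ and an integer $L\ge2$. The \emph{window} is $[\tau-w,\tau+w]$ with $w=\sqrt{\beta\varepsilon}/L$. Let $n$ be the number of non-target models with true ability in the window. Split them, in order of ability, into groups $G_1,\dots,G_{L+1}$ of sizes as equal as possible. Split $H$ into \emph{levels} $H_1,\dots,H_L$ of sizes as equal as possible. For $j\in H_l$ and $i\notin V$, overwrite
\[
y_{ij}=\begin{cases}1&\text{if } i\in G_{l+1}\cup\dots\cup G_{L+1}\text{ or }\theta_i^*>\tau+w,\\ 0&\text{if }\theta_i^*<\tau-w.\end{cases}
\]
All other entries, including every answer of every target, are left unchanged.
\end{definition}

When $\tau=\min_i\theta_i^*$, no model lies below the window and the pattern is a leak.

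\begin{theorem}[Capture of the targets]\label{thm:attack}
Let $\Y$ come from a threshold pattern with
\[
L\ge C,\qquad \min(k,n)\ge CL^2\log N,\qquad 1\le|V|\le\beta\varepsilon n/L^2 .
\]
With probability at least $1-C/N$, every $r$-minimizer with $r\le\beta kn/L^2$ satisfies:
\begin{enumerate}
\item[(i)] \textnormal{(Capture)} After discarding at most $n4^{-L}$ targets and at most $n/(8L)$ non-targets, every target is ranked strictly below all non-targets that lie above the window or in $G_{L+1}$, and strictly above all non-targets that lie below the window.
\item[(ii)] \textnormal{(Upweighting)} At least half of the items in $H$ have $\hat a_j\ge c\,\varepsilon^{-1/2}\operatorname{median}(\hat a_1,\dots,\hat a_J)$.
\end{enumerate}
\end{theorem}

If $L\ge\log N$, then $n4^{-L}<1$ and no target is discarded. For a leak, (i) puts each captured target among the last $2n$ models. The proof is in Appendix~\ref{app:attack}.

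The substitution $(y,\theta,b)\mapsto(1-y,-\theta,-b)$ preserves the model, the loss and the assumptions. Each pattern therefore has a \emph{mirror image}, for which (i) holds with the order reversed. The mirror image of the leak lifts the targets into the first $2n$ places.

\subsection{An upper bound for arbitrary contamination}
Let $\kappa=\kappa(K)\in(0,1)$ be the constant of Lemma~\ref{lem:decouple}. Call an item \emph{widely altered} if at least $\kappa N$ of its responses were changed. The fraction $h$ of such items is at most $\varepsilon/\kappa$. Write
\begin{equation}\label{eq:gamma}
\gamma=\varepsilon\log\frac e\varepsilon+\frac{\log N}{\min(N,J)}+\frac r{NJ},
\end{equation}
where the first term is zero if $\varepsilon=0$.

\begin{theorem}[Upper bound]\label{thm:upper}
With probability at least $1-C/N$, the following holds for every $\varepsilon$-contamination, including those chosen after seeing $\Y^0$, and every $r$-minimizer with $r\le NJ/C_0$. Put $w_0=\sqrt h+\varepsilon+\sqrt{(\log N)/J}$. Then for all $\Delta\ge Cw_0$,
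\[
M_\Delta(\hat\bth)\le\frac C{\Delta^2}\Big(hQ(w_0)+\gamma+\frac rJ\Big).
\]
\end{theorem}

No bound is imposed on the fitted parameters. The term $hQ(w_0)$ vanishes when no item is widely altered, so the amplification comes only from contamination shared by many models. The proof is in Appendix~\ref{app:upper}.

\subsection{The three-halves law}
The two theorems match for every configuration of abilities.

\begin{theorem}[Worst-case number of misranked models]\label{thm:law}
Let $L=\lceil\log(1/\varepsilon)\rceil$. Suppose that $\varepsilon J$ is an integer, $\varepsilon J\ge CL^2\log N$ and $\varepsilon Q(\sqrt\varepsilon)\ge CL^3$. With probability at least $1-C/N$:
\begin{enumerate}
\item[(i)] for every $\varepsilon$-contamination, every $1$-minimizer has $M_{1/2}(\hat\bth)\le C\varepsilon Q(\sqrt\varepsilon)$;
\item[(ii)] for a suitable threshold pattern or its mirror image, every $1$-minimizer has $M_{1/2}(\hat\bth)\ge c\,\varepsilon Q(\sqrt\varepsilon)/L^3$.
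\end{enumerate}
Under \textnormal{(H3)}, the pattern in \textnormal{(ii)} can be taken to be a leak, and the two bounds become $CN\varepsilon^{3/2}$ and $cN\varepsilon^{3/2}/L^3$.
\end{theorem}

Crowding makes a leaderboard more fragile. If a constant fraction of the models are tied to within $\sqrt\varepsilon$, as may happen with many fine-tunes of one base model, the law gives $N\varepsilon$ in place of $N\varepsilon^{3/2}$. The proof is in Appendix~\ref{app:law}.

\section{Implications for leaderboards}
The results of this section are proved in Appendix~\ref{app:impl}.

\subsection{Breakdown point}
We first ask how many items are needed to displace a single model.

\begin{corollary}[Breakdown]\label{cor:break}
Assume \textnormal{(H3)}, and let $N\to\infty$ with $J/\log^3N\to\infty$. Each statement below holds for all $1$-minimizers with probability tending to one.
\begin{enumerate}
\item[(i)] Let $k=\lceil C(JN^{-2/3}\log^2N+\log^3N)\rceil$. For any given model and any given $k$ items, some leak on those items leaves that model's answers unchanged and places it among the last $N\sqrt{k/J}=o(N)$ models.
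\item[(ii)] If at most $k=o(JN^{-2/3}/\log N)$ answers of each model are altered, in any manner, then $M_\Delta(\hat\bth)=0$ for each fixed $\Delta>0$.
\end{enumerate}
\end{corollary}

When $J\le N^{2/3}$, it thus takes only $O(\log^3N)$ leaked items to send the best model to the bottom.

\subsection{Marginal likelihood and priors}
Common IRT software integrates out the abilities \cite{bock} or places priors on all parameters. Neither device avoids capture.

\begin{theorem}[Fixed priors do not prevent capture]\label{thm:prior}
In the setting of Theorem~\ref{thm:attack}, let $N\to\infty$ and $J/\log N\to\infty$, with $L$ fixed and with $\varepsilon$ and $n/N$ bounded away from zero. Then conclusion \textnormal{(i)} holds with probability tending to one for:
\begin{enumerate}
\item[(a)] a posterior draw, when all $\theta_i,a_j,b_j$ are independent a priori, with three fixed, positive, continuous densities on $\mathbb R$, $(0,\infty)$ and $\mathbb R$ respectively;
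\item[(b)] the posterior means of the abilities under a $\mathrm N(0,1)$ ability distribution, given any item parameters whose marginal log-likelihood is within $1$ of its supremum.
\end{enumerate}
\end{theorem}

\subsection{Capping the weights}
Suppose $\nabla_{\bth}\ell=\mathbf 0$ and $\mathbf a\ne\mathbf 0$. Then $\sum_ja_j\Phi(a_j\theta_i+b_j)=\sum_ja_jy_{ij}$ for each $i$, so IRT ranks the models by a weighted accuracy \cite{birnbaum}. This suggests bounding the weights relative to their mean.

\begin{proposition}[Capped weights]\label{prop:cap}
With probability at least $1-C/N$, the following holds for every $\varepsilon$-contamination and every $A\ge1$. Let $\omega_1,\dots,\omega_J\in[0,A]$ have mean one; they may depend on the data. Put $S_i=J^{-1}\sum_j\omega_jy_{ij}$. Then
\[
M_\Delta(\mathbf S)\le CA/\Delta^2\qquad\text{whenever }\Delta\ge C\big(A\varepsilon+\sqrt{A(\log N)/J}\big).
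\]
For average accuracy, where $A=1$, the same condition gives $M_\Delta(\mathbf S)=0$.
\end{proposition}

The bound does not grow with $N$. A stationary fit with $\max_j\hat a_j\le A\operatorname{mean}(\hat{\mathbf a})$ already obeys the cap, so its ranking needs no change.

\section{Conclusion}
The 2PL likelihood does not reliably discount leaked items. It can give them very large weights and demote the models that never saw them. Under the assumptions of Theorem~\ref{thm:law}, the worst-case number of models affected is $\varepsilon Q(\sqrt\varepsilon)$ up to logarithms, while average accuracy grossly misranks none.

\textbf{Limitation and future work.}\quad
First, our bounds differ by a factor $\log^3(1/\varepsilon)$ and the constants are not optimized. They do not predict the size of the effect on a particular leaderboard. Second, the thresholds in Definition~\ref{def:pattern} are chosen for the worst case. Third, we study near-minimizers of the loss. An algorithm such as the \texttt{cBMM} of \cite{qu} may stop before reaching one, and whether early stopping acts as a cap is open. Missing responses and multidimensional abilities are also not treated.

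\textbf{Impact statement.}\quad
A large fitted discrimination should not by itself be read as evidence that an item is sound. Leaderboard maintainers can report the ratio of the largest to the mean discrimination, and cap the weights when it is large.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\section{Appendices}

\subsection{Related work}
\textbf{Estimation and robustness in IRT.}\quad
Consistency of joint maximum likelihood goes back to \cite{haberman} for the Rasch model and to \cite{clz} for item factor models with norm constraints. Recent work gives rowwise guarantees with missing data \cite{huanggu} and asymptotics for marginal likelihood \cite{cuixu}. These results concern uncontaminated responses. The robust ability estimators of \cite{mislevy,schuster} treat item parameters as known, whereas the failure studied here arises from estimating them. The closest qualitative antecedent is Masters \cite{masters}, who observed that an advantage enjoyed by abler examinees inflates an item's discrimination. The breakdown point is a classical notion \cite{donoho}. In a single logistic regression, outliers drive the fitted slope toward zero \cite{croux}. In a joint fit the covariates are free too, and Theorem~\ref{thm:attack} shows that the outliers can be moved instead. We know of no earlier determination of the worst-case effect of contamination on the joint 2PL ranking.

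\textbf{Reliability of LLM leaderboards.}\quad
IRT has been used to rank models, shorten benchmarks and audit items \cite{rodriguez,polo,qu,land}. Sensitivity and manipulation of leaderboards have been studied through social choice theory \cite{zhang,gordienko}, for rules that aggregate task-level results.

\textbf{Proof techniques.}\quad
Lemma~\ref{lem:lik} combines the standard square-root likelihood ratio argument \cite{wong} with sign-pattern counting, which was applied to low-rank matrices in \cite{srebro}. The main new steps are Lemmas~\ref{lem:rigid} and~\ref{lem:column}.

\subsection{Auxiliary lemmas}\label{app:aux}
Put $R=K^2+K$, so that $|x^*_{ij}|\le R$. Let $\rho(d)=\min(d^2,|d|)$ and $Z_{ij}=y^0_{ij}-\Phi(x^*_{ij})$. For a set $E$ of entries, $\ell^0_E$ is the loss of the \emph{clean} data restricted to $E$. For a set $H$ of items, $\ell_H$ is the loss of the \emph{observed} data on those columns. The best loss of item $j$ given abilities $\mathbf t\in\mathbb R^N$ is
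\[
\Lambda_j(\mathbf t)=\inf_{a\ge0,\,b}\ \sum_i\psi\big((2y_{ij}-1)(at_i+b)\big).
\]

\begin{lemma}[Likelihood inequalities]\label{lem:lik}
Let $E$ be a fixed nonempty set of entries meeting $p$ rows and $q$ columns, and let $t>0$. Each statement below holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] For all $\W$ simultaneously,
\[
\ell^0_E(\W)-\ell^0_E(\W^*)\ge c\sum_E\min\{1,(x_{ij}-x_{ij}^*)^2\}-C(p+q)\log N-2t .
\]
\item[(b)] For a fixed array $(x_{ij})$, its clean loss on $E$ is at most $\ell^0_E(\W^*)+\frac14\sum_E(x_{ij}-x^*_{ij})^2+t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_{ij}(x)$ be the clean loss of entry $(i,j)$ at score $x$ minus its loss at $x^*_{ij}$.

(a) Clip each score to $[-T,T]$, where $T=\lceil R+1+\log(NJ)\rceil$, and round down to a multiple of $1/(NJ)$. Call the result $\bar x_{ij}$. Since $\psi$ is nonnegative, decreasing and $1$-Lipschitz, and $\psi(T)\le1/(NJ)$, we have $D_{ij}(x_{ij})\ge D_{ij}(\bar x_{ij})-2/(NJ)$. Each truncated square changes by at most $2/(NJ)$. It therefore suffices to treat rounded arrays.

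A rounded array is determined by the signs of at most $N^C$ quadratic polynomials in $p+2q$ variables. By Warren's theorem \cite{warren,pollack}, $m\ge v$ polynomials of degree at most $d$ in $v$ variables have at most $(8edm/v)^v$ sign patterns in $\{-,0,+\}^m$. So there are at most $\exp(C(p+q)\log N)$ rounded arrays. For each of them, writing $P=\Phi(x^*_{ij})$ and $\bar P=\Phi(\bar x_{ij})$,
\[
\mathbb E\,e^{-D_{ij}(\bar x_{ij})/2}=\sqrt{P\bar P}+\sqrt{(1-P)(1-\bar P)}\le\exp\big(-c\min\{1,(\bar x_{ij}-x^*_{ij})^2\}\big),
\]
because $|x^*_{ij}|\le R$. Independence, Markov's inequality and a union bound give (a).

(b) With $F(x)=\log(1+e^x)$, we have $\log\mathbb E\,e^{D_{ij}(x^*_{ij}+d)}=F(x^*_{ij}+d)+F(x^*_{ij}-d)-2F(x^*_{ij})\le d^2/4$. Apply Markov's inequality.
\end{proof}

We also need a noise bound that is uniform over item weights. A $p\times q$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C(\sqrt p+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{vershynin}. Apply this to the rows of $\Z$ in each nonempty set $I$, with $t^2=3|I|\log N$. With probability at least $1-1/N$, we get $\|\Z_I\|^2\le C'(J+|I|\log N)$ for all $I$. Given $\mathbf g\in\mathbb R^J$, take $I=\{i:(\Z\mathbf g)_i^2>2C'\|\mathbf g\|^2\log N\}$. Then $\sum_{I}(\Z\mathbf g)_i^2\le2C'J\|\mathbf g\|^2$. Hence
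\begin{equation}\label{eq:noise}
\sum_i\big(|(\Z\mathbf g)_i|-C\|\mathbf g\|\sqrt{\log N}\big)_+^2\le CJ\|\mathbf g\|^2\qquad\text{for all }\mathbf g\in\mathbb R^J .
\end{equation}

The next lemma says that the items outside a small set $H$ hold each ability near a point $\theta_i^\circ$, and that these points are almost correctly ordered.

\begin{lemma}[Decoupling]\label{lem:decouple}
There are $\kappa=\kappa(K)\in(0,1)$ and an event of probability at least $1-C/N$ on which the following holds. Let $\Y$ be any $\varepsilon$-contamination. Let $H$ be any set of at most $\varepsilon J/\kappa$ items containing all widely altered items, and put
\[
\eta=\sqrt{\frac{\log N}J}+\frac1J\max_i\Big(\Big|\sum_{j\notin H}a_j^*Z_{ij}\Big|+\#\{j\notin H:y_{ij}\ne y^0_{ij}\}\Big).
\]
Then $\eta\le C(\varepsilon+\sqrt{(\log N)/J})$. Let $\hat\W$ be any $r$-minimizer with $r\le NJ/C_0$. After an increasing affine change of the ability scale of $\hat\W$, there exist $\bth^\circ\in[-K-1,K+1]^N$ and $\varphi:[-K,K]\to[-K-1,K+1]$ with $c\le\varphi'\le C$ such that:
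\begin{enumerate}
\item[(a)] for every $\mathbf t\in\mathbb R^N$,
\[
cJ\sum_i\rho(\hat\theta_i-\theta_i^\circ)+\ell_H(\hat\W)\le CJ\|\mathbf t-\bth^\circ\|^2+\sum_{j\in H}\Lambda_j(\mathbf t)+r;
\]
\item[(b)] $|\theta_i^\circ-\varphi(\theta_i^*)|\le C\eta+e_i$, where $e_i\ge0$ and $\sum_ie_i^2\le C\gamma$;
\item[(c)] $\operatorname{median}(\hat a_1,\dots,\hat a_J)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (H2), the quantity $\gamma$ in \eqref{eq:gamma} is smaller than any constant required below.

\textit{Step 1: The event.} Let $I_\pm=\{i:\pm\theta_i^*\ge1/(4K)\}$. By (H1), the positive and negative parts of $\bth^*$ each sum to at least $N/(2K)$, so $|I_\pm|\ge N/(4K^2)$. By Chernoff's bound, for a suitable $\kappa$, every column of $\Y^0$ has at least $3\kappa N$ zeros and $3\kappa N$ ones in each of $I_+$ and $I_-$. We require this, the bound \eqref{eq:noise}, and the Hoeffding bound $\max_i|(\Z\mathbf a^*)_i|\le C\sqrt{J\log N}$. The last of these gives the claim on $\eta$. We also require Lemma~\ref{lem:lik}(a), with $t=\varepsilon NJ\log(e/\varepsilon)+\log N$, for every $E$ that omits at most $\varepsilon NJ$ entries. There are at most $(e/\varepsilon)^{\varepsilon NJ}$ such sets, so the total failure probability is at most $C/N$.

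Let $E$ be the set of unaltered entries. On an altered entry, every parameter has nonnegative loss and $\W^*$ has loss at most $R+1$. Thus every $r$-minimizer $\W$ has $\ell_E^0(\W)-\ell^0_E(\W^*)\le C\varepsilon NJ+r$, and so
\begin{equation}\label{eq:weak}
\sum_{i,j}\min\{1,(x_{ij}-x^*_{ij})^2\}\le C\gamma NJ .
\end{equation}

\textit{Step 2: The scale.} Choose a column $j_0$ that contributes at most $C\gamma N$ to \eqref{eq:weak} for $\hat\W$. A constant column would contribute at least $cN$, so $\hat a_{j_0}>0$. Rescale so that $(\hat a_{j_0},\hat b_{j_0})=(a^*_{j_0},b^*_{j_0})$, keeping all scores fixed. Then
\begin{equation}\label{eq:thetaweak}
\sum_i\min\{1,(\hat\theta_i-\theta_i^*)^2\}\le C\gamma N .
\end{equation}
Call row $i$ \emph{regular} if $|\hat\theta_i-\theta_i^*|\le1/(8K)$. At most $C\gamma N<\kappa N$ rows are not regular. By \eqref{eq:weak}, at least three quarters of the columns have $|\hat x_{ij}|\le R+1$ at a regular row of $I_+$ and at a regular row of $I_-$. The fitted abilities of these two rows differ by at least $1/(4K)$, which proves (c).

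\textit{Step 3: Refitting the items outside $H$.} Let $j\notin H$. The observed column has at least $\kappa N$ zeros at regular rows of $I_+$ and at least $\kappa N$ ones at regular rows of $I_-$. Use the former if $b\ge0$ and the latter if $b<0$. Given $\hat\bth$, the loss of the column at $(a,b)$ is then at least $\kappa N(a/(8K)+|b|)$. The loss at $(0,0)$ is $N\log2$. So $\Lambda_j(\hat\bth)$ is attained at some $(\tilde a_j,\tilde b_j)$ with $\tilde a_j+|\tilde b_j|\le C$.

Substituting these item parameters gives another $r$-minimizer, so \eqref{eq:weak} holds for its scores $\tilde x_{ij}$. For regular $i$ and $j\notin H$ these scores are bounded, and
\[
(\tilde a_j-a_j^*)\theta_i^*+(\tilde b_j-b_j^*)=(\tilde x_{ij}-x^*_{ij})-\tilde a_j(\hat\theta_i-\theta_i^*).
\]
The sum of $(\theta^*_i,1)^\top(\theta^*_i,1)$ over regular rows has smallest eigenvalue at least $N/2$. Squaring, summing and using \eqref{eq:weak} and \eqref{eq:thetaweak}, we obtain
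\begin{equation}\label{eq:items}
\sum_{j\notin H}\big[(\tilde a_j-a_j^*)^2+(\tilde b_j-b_j^*)^2\big]\le C\gamma J .
\end{equation}

\textit{Step 4: The row losses.} Let $f_i(t)$ be the loss of row $i$ on the refitted items when its ability is $t$. Then $f_i'(t)=T(t)-S_i$, where
\[
T(t)=\sum_{j\notin H}\tilde a_j\Phi(\tilde a_jt+\tilde b_j),\qquad S_i=\sum_{j\notin H}\tilde a_jy_{ij}.
\]
Also let $T_*(t)=\sum_{j\notin H}\tilde a_j\Phi(a^*_jt+b^*_j)$. By \eqref{eq:items} and (H1), on $[-K-2,K+2]$ both $T'$ and $T_*'$ lie in $[cJ,CJ]$, and $|T-T_*|\le C\sqrt\gamma J$. Set $g_j=\tilde a_j-a_j^*$ for $j\notin H$ and $g_j=0$ on $H$. Then $\|\mathbf g\|^2\le C\gamma J$ and
\[
|S_i-T_*(\theta_i^*)|\le C\eta J+|(\Z\mathbf g)_i|\le C(\eta+\sqrt\gamma)J .
\]
Consequently $\varphi=T^{-1}\circ T_*$ and $\theta_i^\circ=T^{-1}(S_i)$ are well defined with values in $[-K-1,K+1]$, and $c\le\varphi'\le C$. The first inequality in the last display and \eqref{eq:noise} give (b).

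The convex function $f_i$ is minimized at $\theta^\circ_i$. It has $f_i''\le CJ$ everywhere and $f_i''\ge cJ$ within distance one of $\theta_i^\circ$. Hence
\[
cJ\rho(t-\theta_i^\circ)\le f_i(t)-f_i(\theta_i^\circ)\le CJ(t-\theta_i^\circ)^2 .
\]
Finally, $\sum_if_i(\hat\theta_i)+\ell_H(\hat\W)\le\ell(\hat\W)\le\sum_if_i(t_i)+\sum_{j\in H}\Lambda_j(\mathbf t)+r$. Subtracting $\sum_if_i(\theta_i^\circ)$ proves (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:attack}}\label{app:attack}
We work under the hypotheses of the theorem. Put $B=\beta kn/L^2$, so that
\begin{equation}\label{eq:budget}
Jnw^2=B,\qquad J\le J|V|\le B,\qquad \log N\le B .
\end{equation}
Each group has at least $n/(2L)$ members and each level has at least $k/(2L)$ items. Let
\[
E=\bigcup_{m\le l\le L}G_m\times H_l
\]
be the set of non-target entries in the columns $H$ that are not overwritten. Write $\xi_j=a_j^*\tau+b_j^*$. Then $|\xi_j|\le R$, and $|x^*_{ij}-\xi_j|\le Kw$ on $E$. We take $\beta\le1/(16K^2)$, so that $Kw\le1/4$.

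We first show that any good fit of the items in $H$ captures the targets.

\begin{lemma}[Rigidity]\label{lem:rigid}
There is $\beta_0=\beta_0(K)>0$, not depending on $\beta$, such that with probability at least $1-C/N$ every $\W$ with
\begin{equation}\label{eq:goodfit}
\ell_H(\W)\le\ell^0_E(\W^*)+\beta_0kn/L^2
\end{equation}
satisfies conclusion \textnormal{(i)} of Theorem~\ref{thm:attack}.
\end{lemma}

\begin{proof}
\textit{Step 1: Most items fit.} The loss $\ell_H$ is the sum of the losses on $E$, on the overwritten entries, and on $V\times H$. Apply Lemma~\ref{lem:lik}(a) to $E$ with $t=\log N$. Its error term is at most $C(n+k)\log N\le\min(\beta,\beta_0)kn/L^2$, by the lower bound on $\min(k,n)$. So \eqref{eq:goodfit} implies
\begin{equation}\label{eq:three}
c\sum_E\min\{1,(x_{ij}-x^*_{ij})^2\}+(\text{loss on overwritten entries})+(\text{loss on }V\times H)\le\frac{2\beta_0kn}{L^2}.
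\end{equation}
Call an entry of $E$ a \emph{misfit} if $|x_{ij}-x_{ij}^*|>1/4$. Call an overwritten entry a \emph{misfit} if $(2y_{ij}-1)x_{ij}<R+5$. Each misfit contributes at least $c$ to \eqref{eq:three}. Call an item of $H$ \emph{good} if it has fewer than $n/(8L)$ misfits. At most $C\beta_0k/L$ items of $H$ are not good.

By Chernoff's bound, with probability at least $1-1/N$ every target has at least $ck/L$ right answers and at least $ck/L$ wrong answers on $H_1$. Choose $\beta_0$ so small that this remains true on the good items of $H_1$, with $c$ halved, and that at least half of every level is good.

\textit{Step 2: Geometric spacing.} Let $\mu_l$ be a median of $\{\theta_i:i\in G_l\}$, and put $D_l=\mu_l-\mu_1$. Take a good $j\in H_l$. In each group, more than three quarters of the entries of column $j$ are not misfits. A condition that confines $a_j\theta+b_j$ to an interval and holds for more than half of a group also holds at its median. Therefore
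\begin{equation}\label{eq:medians}
|a_j\mu_m+b_j-\xi_j|\le\tfrac12\quad(m\le l),\qquad a_j\mu_{l+1}+b_j\ge R+5 .
\end{equation}
Subtracting the score at $\mu_1$ gives
\begin{equation}\label{eq:ratio}
a_j|D_l|\le1,\qquad a_jD_{l+1}\ge4 .
\end{equation}
As $a_j\ge0$, it follows that $a_j>0$, $D_{l+1}>0$ and $D_{l+1}\ge4D_l$ for $1\le l\le L$. In particular, $a_jD_L\ge4^{L-1}$ for every good $j\in H_1$.

\textit{Step 3: The targets.} Suppose a target $v$ has $\theta_v>\mu_1+D_L$. On every good item of $H_1$, its score is at least $4^{L-1}-R-1\ge4^{L-2}$. It answers at least $ck/L$ of these items wrongly, so its loss is at least $c4^Lk/L$. If $\theta_v<\mu_1-D_L$, its right answers give the same bound. By \eqref{eq:three}, the number of targets with $|\theta_v-\mu_1|>D_L$ is at most $C\beta_0n4^{-L}/L\le n4^{-L}$, after decreasing $\beta_0$ if necessary. Discard these targets.

Fix a good $j\in H_L$ and discard the fewer than $n/(8L)$ models at which it has a misfit. By \eqref{eq:medians} and \eqref{eq:ratio}, each remaining target has $|x_{vj}|\le R+2$. Each remaining non-target above the window or in $G_{L+1}$ has $x_{ij}\ge R+5$. Each remaining non-target below the window has $x_{ij}\le-R-5$. Since $a_j>0$, this is conclusion (i).
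\end{proof}

Next we exhibit abilities that permit such a fit. Put
\[
s=R+\log\frac{L^2N}{\beta n},\qquad\lambda=\frac{sL}{\sqrt\beta}.
\]
Call $\mathbf t\in\mathbb R^N$ a \emph{staircase} with center $t_0$ and width $w'>0$ if
\begin{itemize}
\item $t_i=t_0$ on $V$, and $t_i=t_0+w'\lambda^{m-L-1}$ on $G_m$;
\item $t_i\ge t_0+w'$ for non-targets above the window, and $t_i\le t_0-w'$ for non-targets below it.
\end{itemize}

\begin{lemma}[Staircases fit]\label{lem:stair}
Given a staircase, choose the parameters of $j\in H_l$ so that
\[
x_{ij}=\xi_j+s\lambda^{L-l}(t_i-t_0)/w' .
\]
With probability at least $1-1/N$, for all staircases simultaneously, the resulting loss on $H$ is at most $\ell^0_E(\W^*)+CB$. Here $C$ does not depend on $\beta$.
\end{lemma}

\begin{proof}
On $G_m\times H_l$ the score is $\xi_j+s\lambda^{m-l-1}$, whichever staircase is used. On $E$ it differs from $x^*_{ij}$ by at most $Kw+s/\lambda\le(K+1)\sqrt\beta/L$. By Lemma~\ref{lem:lik}(b) with $t=\log N$, the loss on $E$ is at most $\ell^0_E(\W^*)+CB$. Every overwritten entry has $(2y_{ij}-1)x_{ij}\ge s-R$, so these entries contribute at most $Nke^{R-s}=B$. The targets have scores $\xi_j$ and contribute at most $(R+1)k|V|\le CB$.
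\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attack}]
\textit{Step 1: A cheap staircase.} Apply Lemma~\ref{lem:decouple} with the set $H$ of the pattern. This is allowed because $r\le B\le\varepsilon NJ$. The set $H$ is deterministic and nothing outside it is altered. Hoeffding's inequality thus gives $\eta\le C\sqrt{(\log N)/J}$ with probability at least $1-1/N$.

Let $c_1\le1$ be the lower bound on $\varphi'$, and put $t_0=\varphi(\tau)$ and $w'=c_1w/2$. Since $w^2=\beta k/(JL^2)$, the lower bound on $k$ turns Lemma~\ref{lem:decouple}(b) into
\begin{equation}\label{eq:anchor}
|\theta_i^\circ-\varphi(\theta_i^*)|\le w'+e_i .
\end{equation}
Let $\mathbf t$ be the staircase with center $t_0$ and width $w'$ that is closest to $\bth^\circ$. For a non-target outside the window, $\varphi(\theta_i^*)$ is at distance at least $2w'$ from $t_0$, on the correct side. Hence $|t_i-\theta_i^\circ|\le e_i$. For a non-target in the window, $|t_i-\theta_i^\circ|\le Cw+e_i$. For a target, $|t_i-\theta_i^\circ|\le C$. By \eqref{eq:budget},
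\[
J\|\mathbf t-\bth^\circ\|^2\le CJ(nw^2+|V|+\gamma)\le CB .
\]

\textit{Step 2: Capture.} Lemmas~\ref{lem:decouple}(a) and~\ref{lem:stair} now give
\begin{equation}\label{eq:main}
cJ\sum_i\rho(\hat\theta_i-\theta_i^\circ)+\ell_H(\hat\W)\le\ell^0_E(\W^*)+C_1B,
\end{equation}
where $C_1$ does not depend on $\beta$. We fix $\beta$ so that $C_1\beta\le\beta_0$, taking $C_1$ large enough to cover \eqref{eq:priorfit} below as well. Then \eqref{eq:goodfit} holds, and Lemma~\ref{lem:rigid} proves (i).

\textit{Step 3: Upweighting.} The application of Lemma~\ref{lem:lik}(a) in the proof of Lemma~\ref{lem:rigid} also gives $\ell_H(\hat\W)\ge\ell_E^0(\W^*)-B$. So \eqref{eq:main} yields $\sum_i\rho(\hat\theta_i-\theta_i^\circ)\le Cnw^2$. By \eqref{eq:budget}, $\sum_ie_i^2\le Cnw^2$ too. Markov's inequality and \eqref{eq:anchor} show that three quarters of each group satisfy $|\hat\theta_i-t_0|\le Cw\sqrt L$. Hence $D_{L+1}\le Cw\sqrt L\le C\sqrt\varepsilon$. By \eqref{eq:ratio}, every good item has $\hat a_j\ge4/D_{L+1}\ge c/\sqrt\varepsilon$. At least half of $H$ is good, so Lemma~\ref{lem:decouple}(c) proves (ii).
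\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The key step is a deterministic bound on what one item can gain from a change of abilities. It holds for arbitrary responses and places no bound on the slope.

\begin{lemma}[Gain of one item]\label{lem:column}
Let $\bth,\bth^\circ\in\mathbb R^N$ and $u>0$. Let $Q^\circ$ be defined as $Q$, with $\bth^\circ$ in place of $\bth^*$. For any binary column $j$,
\[
\Lambda_j(\bth^\circ)-\Lambda_j(\bth)\le CQ^\circ(u)+C\sum_i\rho\big((\theta_i-\theta_i^\circ)/u\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $a\ge0$ and $b$. We compare the item $(a,b)$ at $\bth$ with the shrunken item $(a,b)/(1+au)$ at $\bth^\circ$. If $a=0$ their losses agree, so let $a>0$. Put
\[
z_i=(2y_{ij}-1)(a\theta_i+b),\qquad v_i=\frac{(2y_{ij}-1)(a\theta^\circ_i+b)}{1+au},\qquad d_i=\frac{|\theta_i-\theta_i^\circ|}u .
\]
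Then $z_i\le(1+au)v_i+aud_i$, that is, $z_i-v_i\le au(v_i+d_i)$.

If $v_i+d_i\le0$, then $z_i\le v_i$ and $\psi(v_i)\le\psi(z_i)$. Otherwise, convexity and nonnegativity of $\psi$ give
\[
\psi(v_i)-\psi(z_i)\le\min\big\{au\,\Phi(-v_i)(v_i+d_i),\ \psi(v_i)\big\}.
\]
In this case $v_i>-d_i$. If $d_i\le1$, both $\Phi(-v_i)(v_i+d_i)$ and $\psi(v_i)$ are at most $Ce^{-|v_i|/2}$. If $d_i>1$, both are at most $2d_i=2\rho(d_i)$. In all cases,
\begin{equation}\label{eq:pointwise}
\psi(v_i)-\psi(z_i)\le C\min(1,au)\,e^{-|v_i|/2}+2\rho(d_i).
\end{equation}
Let $\alpha=au/(1+au)$. Then $\alpha\le1$, $\min(1,au)\le2\alpha$ and $|v_i|=\alpha|\theta_i^\circ+b/a|/u$. Splitting the line into intervals of length $u$ starting at $-b/a$, we find
\[
\sum_ie^{-|v_i|/2}\le2Q^\circ(u)\sum_{m\ge0}e^{-m\alpha/2}\le CQ^\circ(u)/\alpha .
\]
Sum \eqref{eq:pointwise} over $i$ and take the infimum over $(a,b)$.
\end{proof}

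\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textit{Step 1: Total displacement.} Apply Lemma~\ref{lem:decouple} with $H$ the set of the $hJ$ widely altered items. Then $\eta\le Cw_0$. Let $\Sigma=\sum_i\rho(\hat\theta_i-\theta_i^\circ)$, and let $u=C_2w_0$ for a large constant $C_2$. By (H2), $u\le1$, so $\rho(d/u)\le\rho(d)/u^2$ for all $d$. Take $\mathbf t=\bth^\circ$ in Lemma~\ref{lem:decouple}(a). Using $\ell_H(\hat\W)\ge\sum_{j\in H}\Lambda_j(\hat\bth)$ and Lemma~\ref{lem:column}, we get
\[
c\Sigma\le ChQ^\circ(u)+Ch\Sigma/u^2+r/J .
\]
Since $h/u^2\le C_2^{-2}$, the second term on the right is absorbed into the left once $C_2$ is large.

By Lemma~\ref{lem:decouple}(b), at most $C\gamma/u^2$ models have $e_i>u$. Among the others, those with $\theta_i^\circ$ in a given interval of length $u$ have $\theta_i^*$ in an interval of length $Cw_0$. Hence $Q^\circ(u)\le CQ(w_0)+C\gamma/u^2$, and
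\[
\Sigma\le C\big(hQ(w_0)+\gamma+r/J\big).
\]

\textit{Step 2: Inversions.} We may assume $\Delta\le2K$, since otherwise $M_\Delta=0$. Let $c_1$ be the lower bound on $\varphi'$. Delete each model with $|\hat\theta_i-\theta_i^\circ|>c_1\Delta/8$ or $e_i>c_1\Delta/8$. This removes at most $C(\Sigma+\gamma)/\Delta^2$ models. Because $\Delta\ge Cw_0$, each remaining model has $|\hat\theta_i-\varphi(\theta_i^*)|<c_1\Delta/2$. Every remaining pair with true gap above $\Delta$ is therefore correctly ordered.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}
Write $Q=Q(\sqrt\varepsilon)$.

\textit{Step 1: The upper bound.} We have $h\le\varepsilon/\kappa$ and $w_0\le C\sqrt\varepsilon$, so $hQ(w_0)\le C\varepsilon Q$. Also $\gamma+1/J\le1\le\varepsilon Q$. Theorem~\ref{thm:upper} gives (i).

\textit{Step 2: Choice of the pattern.} An interval of length $\sqrt\varepsilon$ is covered by at most $L/\sqrt\beta$ windows. So some window, centered at $\tau\in[-K,K]$, contains $n\ge cQ/L$ models. We have $\sum_i(\theta_i^*-\tau)^2\ge N$ and $|\theta_i^*-\tau|\le2K$. Hence at least $N/(20K^2)$ models lie on one side of $\tau$ at distance $3/4$ or more. Passing to the mirror image if needed, assume that they lie above $\tau$. Choose $V$ among them with $|V|=\lfloor\beta\varepsilon n/L^2\rfloor$, and let $H$ be any $\varepsilon J$ items. The hypothesis $\varepsilon Q\ge CL^3$ gives $|V|\ge1$, so
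\[
|V|\ge\beta\varepsilon n/(2L^2)\ge c\,\varepsilon Q/L^3 .
\]
It remains to check the lower bound on $n$ in Theorem~\ref{thm:attack}. We have $Q\ge1/\varepsilon$, and $Q\ge cN\sqrt\varepsilon$ by the pigeonhole principle. Thus $Q\ge cN^{2/3}$ and $L\le1+\log N$, which give $n\ge CL^2\log N$.

\textit{Step 3: Counting.} Since $\varepsilon$ is small, $n4^{-L}\le n\varepsilon^{\log4}\le|V|/2$. By Theorem~\ref{thm:attack}, at least $|V|/2$ targets are ranked below all members of a subset of $G_{L+1}$ of size at least $3n/(8L)\ge|V|$. Each such pair is inverted and has true gap at least $3/4-w>1/2$. Removing these inversions requires deleting one of the two sets entirely, so $M_{1/2}\ge|V|/2$. This proves (ii).

\textit{Step 4: Even spread.} Under (H3), $cN\sqrt\varepsilon\le Q\le KN\sqrt\varepsilon$. The hypothesis $\varepsilon Q\ge CL^3$ then gives $w\ge cN^{-1/3}\ge N^{-1/2}$. So the window at $\tau=\min_i\theta^*_i$ contains $n\ge Nw/K\ge cQ/L$ models. Steps 2 and 3 apply to this window, and the pattern is a leak. \qed

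\subsection{Proofs of the implications}\label{app:impl}

\begin{proof}[Proof of Corollary \ref{cor:break}]
Put $\varepsilon=k/J$, which tends to zero in both parts.

(i) Let $V$ consist of the given model, and take $\tau=\min_i\theta_i^*$ and $L=\lceil\log N\rceil$. If the constant in $k$ is large, then $w\ge N^{-1/3}$, and (H3) gives $Nw/K-1\le n\le KNw$. Moreover $\beta\varepsilon n/L^2=nw^2\ge Nw^3/(2K)\ge1$, after enlarging that constant. Theorem~\ref{thm:attack} applies, and $n4^{-L}<1$. The model is therefore among the last $1+n+n/(8L)\le2n\le N\sqrt\varepsilon$.

(ii) If $k=0$, then $h=0$. If $k\ge1$, then $w_0\le C\sqrt{\varepsilon\log N}$, and (H3) gives
\[
hQ(w_0)\le C\varepsilon\big(N\sqrt{\varepsilon\log N}+\sqrt N\big)\to0 .
\]
In both cases $w_0\to0$ and $\gamma+1/J\to0$. The bound in Theorem~\ref{thm:upper} is eventually below one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
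In this regime $B$ is of order $NJ$, so $(N+J)\log N=o(B)$.

\textit{Step 1: A deterministic competitor.} Define $\W^\dagger$ as follows. Its abilities form the staircase with center $\tau$ and width $w$ that keeps the true ability of each non-target outside the window. Its item parameters are those of Lemma~\ref{lem:stair} on $H$, and the true ones elsewhere. Let $E'$ be the set of all entries in the columns outside $H$. On $E'$, the squared score errors of $\W^\dagger$ sum to at most $CJ(nw^2+|V|)\le CB$.

Apply both parts of Lemma~\ref{lem:lik} to $E'$ with $t=\log N$. With probability tending to one, $\ell^0_{E'}(\W^\dagger)\le\ell^0_{E'}(\W^*)+CB$, and $\ell^0_{E'}(\W)\ge\ell^0_{E'}(\W^*)-B$ for all $\W$. Together with Lemma~\ref{lem:stair}, this shows that
\begin{equation}\label{eq:priorfit}
\ell(\W)\le\ell(\W^\dagger)+B\quad\Longrightarrow\quad\ell_H(\W)\le\ell_E^0(\W^*)+C_1B,
\end{equation}
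with $C_1$ independent of $\beta$. By Lemma~\ref{lem:rigid}, it suffices to verify the left side of \eqref{eq:priorfit}.

\textit{Step 2: Posterior draws.} The coordinates of $\W^\dagger$ lie in compact subsets of $\mathbb R$, $(0,\infty)$ and $\mathbb R$ that do not depend on $N,J$. On the box of half-width $1/(NJ)$ around $\W^\dagger$, the loss is at most $\ell(\W^\dagger)+O(1)$. This box has prior mass at least $\exp(-O((N+J)\log N))=e^{-o(B)}$. So the posterior probability that $\ell(\W)>\ell(\W^\dagger)+B$ is at most $e^{-B+o(B)}$. This proves (a).

\textit{Step 3: Marginal likelihood.} Let $\pi$ be the standard normal law on $\mathbb R^N$, and let $m(\mathbf a,\mathbf b)=\int e^{-\ell(\bth,\mathbf a,\mathbf b)}\pi(d\bth)$. The same box argument, applied to $\bth$ alone, shows that the fitted items satisfy $-\log m(\hat{\mathbf a},\hat{\mathbf b})\le\ell(\W^\dagger)+o(B)$. Let $\nu$ be the posterior of $\bth$ given these items, and let $\hat\bth$ be its mean. Since $\ell$ is convex in $\bth$,
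\[
\ell(\hat\bth,\hat{\mathbf a},\hat{\mathbf b})\le\mathbb E_\nu\,\ell(\bth,\hat{\mathbf a},\hat{\mathbf b})=-\log m(\hat{\mathbf a},\hat{\mathbf b})-\mathrm{KL}(\nu\,\|\,\pi)\le\ell(\W^\dagger)+o(B).
\]
This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
The function $g(t)=J^{-1}\sum_j\omega_j\Phi(a_j^*t+b_j^*)$ has $g'\ge c$ on $[-K,K]$, and
\[
|S_i-g(\theta_i^*)|\le A\varepsilon+|(\Z\boldsymbol\omega)_i|/J .
\]
Since $\|\boldsymbol\omega\|^2\le AJ$, \eqref{eq:noise} bounds the last term by $C\sqrt{A(\log N)/J}+e_i$ with $\sum_ie_i^2\le CA$. Delete the at most $CA/\Delta^2$ models with $e_i>c\Delta/4$. The others satisfy $|S_i-g(\theta_i^*)|<c\Delta/2$, so no pair with true gap above $\Delta$ is inverted. For $\boldsymbol\omega=\mathbf 1$, Hoeffding's inequality and a union bound allow $e_i=0$ for all $i$.
\end{proof}

\end{document}
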